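# Adaptive seeding for profit maximization with a worst-case approximation guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract** In adaptive profit maximization, $k$ seeds are chosen sequentially in a social network with $n$ nodes, and every pair of activated nodes yields a nonnegative profit. The known guarantee for this problem is data dependent, and the policy behind it can be arbitrarily far from optimal. We give a guarantee that depends only on $k$ and $n$. In the independent cascade model with full-adoption feedback, for $k\ge2$ and every fixed $\varepsilon>0$, a randomized polynomial-time policy earns at least a
$$\max\Big\{\frac{1-1/e-\varepsilon}{k},\ \Omega\big(n^{-1/4-\varepsilon}\big)\Big\}$$
fraction of the optimal adaptive profit in expectation. The exponent $1/4$ is the best known even for densest $k$-subgraph, the special case without diffusion. The main step bounds the adaptive optimum, up to a polylogarithmic factor, through the profit per seed of non-adaptive sets and of simple two-stage policies. We also show that the adaptivity gap can be $\Omega(n^{1/4})$ with two seeds.

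**Keywords** Adaptive seeding · Profit maximization · Adaptivity gap · Densest subgraph · Social networks

## 1 Introduction

Viral marketing gives a product to a few users and relies on word of mouth to reach the others. In the formulation of Kempe et al. [13], a campaign is worth the number of users it reaches. For products such as online games, revenue comes instead from users interacting with each other. Gao et al. [10] model this by a profit on each pair of active nodes, and they let the marketer observe each cascade before choosing the next seed. This is the adaptive profit maximization problem (APMP).

The objective is not adaptive submodular. Gao et al. therefore place it between an upper bound $U$ and a lower bound $L$, and keep the best of three greedy policies. Their main result [10, Theorem 7] states that, up to estimation error, this sandwich policy has ratio
$$\Big(1-\frac1e\Big)\max\Big\{\frac{f_{avg}(\pi_U)}{U_{avg}(\pi_U)},\ \frac{L_{avg}(\pi_L^*)}{\mathrm{OPT}_k}\Big\}. \tag{1}$$
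Here $\pi_U$ is greedy for $U$, $\pi_L^*$ is optimal for $L$, and $\mathrm{OPT}_k$ is the optimal adaptive profit. Both fractions can be arbitrarily small.

Our aim is a ratio that holds on every network. An optimal policy can wait for a rare large cascade and then seed the partners of the nodes it reached, so the best fixed seed set is a poor benchmark. We prove that, measured by profit per seed and up to logarithmic factors, reacting to a single cascade accounts for the whole advantage of adaptivity.

Our results, all for independent cascades with full-adoption feedback, are the following.

- For $k\ge2$ and fixed $\varepsilon>0$, we give a randomized polynomial-time $O(\min\{k,n^{1/4+\varepsilon}\})$-approximation for APMP (Theorem 4).
- We prove $\mathrm{OPT}_k=O(k\log^5n)(\nu+\sigma)$ for $k\ge2$ (Theorem 2). Here $\nu$ is the best profit per seed of a fixed set of $O(k)$ seeds, and $\sigma$ is the corresponding quantity for one seed followed by one batch.
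- We show that the adaptivity gap can be $\Omega(n^{1/4})$ for $k=2$ (Theorem 5).
- We give instances on which the sandwich policy has ratio $O(1/n)$ and violates the second term of (1) (Theorem 6). The first term is valid, and our policy can retain it.

Section 2 reviews earlier work. Section 3 gives a non-adaptive subroutine, and Sect. 4 sets up the adaptive problem. Section 5 proves the two bounds that Sect. 6 turns into a policy. Section 7 contains the examples.

## 2 Related work

Wang et al. [18] study non-adaptive activity maximization, where profits lie on the edges of the network. They observe that it contains densest $k$-subgraph (D$k$S), and they apply the sandwich strategy of Lu et al. [15]. Gao et al. [10] extend that approach to policies. We know of no earlier worst-case ratio for APMP.

Golovin and Krause [11] prove the ratio $1-1/e$ for adaptive influence maximization. Fujii and Sakaue [9] extend the greedy analysis through an adaptive submodularity ratio, which for APMP vanishes already on two isolated nodes with positive profit. The adaptivity gap of influence maximization was studied in [6,7]. De Azevedo and Hennebelle [2] recently bounded it by $O(\log n/\log\log n)$. We use the logarithmic form of their bound as Lemma 3. These results concern sums of node weights, and Theorem 5 shows that pairwise profits behave differently.

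For D$k$S, Feige et al. [8] obtain a factor slightly below $n^{1/3}$, and Bhaskara et al. [3] obtain $O(n^{1/4+\varepsilon})$. Related covering problems are treated in [1,5]. Section 3 adapts the backbone and hair steps of [3], and the degree reduction of [8], to seeds whose cascades overlap. Manurangsi et al. [16] exclude a factor $o(k)$ for D$k$S under the Strongish Planted Clique Hypothesis.

## 3 Non-adaptive profit maximization problem

Let $G=(V,E)$ be a directed network with $n\ge2$ nodes. Each edge is *live* independently with a given probability. Let $R(S)$ be the set reachable from $S$ along live edges, and let $r(S)$ be the expectation of its indicator vector. We identify sets with their indicator vectors.

The profit $c(u,v)\ge0$ is symmetric, with $c(v,v)=0$ and largest value $c_*>0$. Write
$$c(a,b)=\sum_{u,v}a(u)c(u,v)b(v),\qquad c[A]=\tfrac12c(A,A),\qquad f(S)=\mathbb E\,c[R(S)].$$
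Throughout, $0<\varepsilon\le1/4$ is fixed.

For a nonnegative monotone submodular function $q$, put $q(y\mid T)=q(T\cup\{y\})-q(T)$. After $j$ greedy steps, the resulting set $T$ has at least $1-1/e$ of the best value of $j$ elements [17]. Also $q(y\mid T)\le q(T)/j$ for every $y$, since greedy gains do not increase.

**Definition 1** For an integer $m\ge1$, the *static density* is
$$\nu=\max\{f(S)/|S|:1\le|S|\le2m\}.$$

Seeding a most profitable pair shows that $\nu\ge c_*/2$.

We approximate $\nu$ using reverse reachable sets [4]. Sample $N$ realizations. For each realization and each ordered pair $u\ne v$, create an *item* $e$ of weight $\omega_e=c(u,v)/(2N)$. Let $P_e$ and $Q_e$ be the sets of nodes that reach $u$ and $v$, respectively, in that realization. The item for $(v,u)$ is the *reverse* of $e$. For $z\in[0,1]^V$, put $z(P)=\sum_{x\in P}z(x)$, $\|z\|=z(V)$, and
$$a_z(e)=\min\{1,z(P_e)\},\qquad F(z,T)=\sum_{e:\,Q_e\cap T\ne\emptyset}\omega_ea_z(e).$$
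Then $F(S,S)$ is the sample mean of $c[R(S)]$.

Fix $\lambda>0$ and an integer $1\le t\le n$. To *test* a vector $z$ with $s=\|z\|\in[1,t]$, start with $T=\emptyset$. While $|T|<s$ and some node raises $F(z,T)$ by at least $2\lambda$, add it to $T$. The test *succeeds* if finally $F(z,T)\ge2\lambda s$.

After a success, obtain $S$ by $\lceil s\rceil$ greedy steps for $F(\cdot,T)$. At each step, $F(z,T)-F(S,T)$ is at most $s$ times the largest marginal gain. Hence the final $S$ satisfies $F(S,T)\ge F(z,T)/2\ge\lambda s$. The test outputs $S\cup T$, which has at most $2\lceil s\rceil\le\min\{2t,4s\}$ nodes.

After a failure,
$$|T|<s,\qquad F(z,T)<2\lambda s,\qquad F(z,T\cup\{y\})-F(z,T)<2\lambda\quad(y\in V). \tag{2}$$
By submodularity,
$$F(z,Y)\le2\lambda(s+|Y|)\qquad(Y\subseteq V). \tag{3}$$

**Algorithm 1** Dense seed set. The algorithm stops at the first successful test.

1. Test $z_0=(t/n)\mathbf 1$, obtaining $T_0$. Test $T_0$ if it is nonempty.
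2. Delete every item for which $P_e$ or $Q_e$ meets $T_0$ or has more than $n/t$ nodes. From now on, $F$ refers to the remaining items.
3. Let generation $0$ consist of the unit vectors. For $j=0,\dots,\lfloor1/\varepsilon\rfloor$, process each $z$ of generation $j$ with $s=\|z\|\ge1$ as follows. Its children form part of generation $j+1$.
   - Test $\bar z=\min\{1,t/s\}z$, obtaining $T$.
   - Create the child $z^+(y)=\min\{1,F(\bar z,\{y\})/(2\lambda)\}$.
   - If $s>t$, call $e$ *light* when $\bar z(P_e)\le1$. If $Q_e$ meets $T$, assign the light item $e$ to one node of $Q_e\cap T$. Otherwise assign it to every node of $Q_e$. With $E_y$ the items assigned to $y$, create for every $y$ the child
   $$z^y(x)=\frac{z(x)}{2\lambda}\sum_{e\in E_y:\,x\in P_e}\omega_e .$$

If generation $0$ has no success, then (2) gives $W(x,y):=F(\{x\},\{y\})<2\lambda$ for all $x,y$. Thus all children lie in $[0,1]^V$.

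**Lemma 1** *Suppose that, before the deletions, some set $H$ of size $t$ has $F(H,H)\ge32n^{1/4+\varepsilon}\lambda t$. Then Algorithm 1 outputs a nonempty set $S$ with $|S|\le2t$ and $F(S,S)\ge\lambda|S|/4$.*

*Proof* Any successful test outputs such a set, so suppose that all tests fail. Write $t=n^\beta$, and put
$$\Delta=t^{1-\beta}=(n/t)^\beta\le n^{1/4},\qquad d=8\Delta n^\varepsilon.$$

Every remaining item has $a_{z_0}(e)=t|P_e|/n$ and $Q_e\cap T_0=\emptyset$. By (2),
$$\sum_xW(x,y)=\sum_{e:\,y\in Q_e}\omega_e|P_e|\le2\lambda n/t. \tag{4}$$
The matrix $W$ is symmetric, because items are deleted together with their reverses.

Consider the items originally counted in $F(H,H)$. Those with $|P_e|>n/t$ weigh at most $4\lambda t$, by (3) for $z_0$. Those with $P_e\cap T_0\ne\emptyset$ weigh at most $4\lambda t$, by (3) for $T_0$. Including reverses, at most $16\lambda t$ is deleted, so at least $2d\lambda t$ remains.

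For each remaining item counted in $F(H,H)$, choose $x(e)\in P_e\cap H$ and $y(e)\in Q_e\cap H$, with the choices exchanged on its reverse. Repeatedly discard a node $x\in H$ whose items with $x(e)=x$ weigh less than $d\lambda$, together with those items and their reverses. Each step loses less than $2d\lambda$, so a nonempty set $H'$ survives. Let $E'$ be the surviving items. For every $z$,
$$\sum_{e\in E'}\omega_ez(x(e))\ge d\lambda\,z(H'). \tag{5}$$

For $z\ne0$ define $\Psi(z)=z(H')/\|z\|^\beta$. We have $\Psi(z)\le\|z\|^{1-\beta}\le n$, so $\Psi(z)>1$ implies $\|z\|>1$. A unit vector in $H'$ has $\Psi=1$. We show that every processed $z$ with $\Psi(z)\ge1$ has a child of potential at least $n^\varepsilon\Psi(z)$. After $\lfloor1/\varepsilon\rfloor+1$ generations, this contradicts $\Psi\le n$.

Put $s=\|z\|$, $h=z(H')\ge s^\beta$, and $M=\sum_{e\in E'}\omega_ea_{\bar z}(e)$.

*Case 1: $M\ge d\lambda h/2$.* Let $M_y$ be the part of $M$ from items with $y(e)=y$, and let $Y=\{y:M_y>2\lambda\}$. By (3), $\sum_{y\in Y}(M_y-2\lambda)\le2\lambda\|\bar z\|$. Also $\|\bar z\|\le s^\beta t^{1-\beta}\le\Delta h$. Therefore
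$$z^+(H')\ge\sum_{y\in H'}\min\Big\{1,\frac{M_y}{2\lambda}\Big\}\ge\frac M{2\lambda}-\|\bar z\|\ge\Big(\frac d4-\Delta\Big)h\ge n^\varepsilon\Delta h.$$
Since $F(\bar z,\{y\})\le\sum_xz(x)W(x,y)$, inequality (4) gives $\|z^+\|\le(n/t)s$. Thus $\|z^+\|^\beta\le\Delta s^\beta$, and $z^+$ is the required child.

*Case 2: $M<d\lambda h/2$.* If $s\le t$, then $a_{\bar z}(e)\ge z(x(e))$ for all $e\in E'$, contradicting (5). So $s>t$. Items that are not light have $a_{\bar z}(e)=1$, and hence contribute at most $M$ to the left side of (5). Each light item of $E'$ is assigned to a node of $T\cup H'$. It follows that
$$\sum_{y\in T\cup H'}z^y(H')\ge dh/4.$$
For a light item, $z(P_e)=(s/t)a_{\bar z}(e)$. By (2), we get $\sum_{y\in T}\|z^y\|\le s$, and $\|z^y\|\le s/t$ for $y\notin T$. The children indexed by $T\cup H'$ therefore number at most $2t$ and have total norm at most $2s$. By concavity, the nonzero ones satisfy
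$$\sum_y\|z^y\|^\beta\le(2t)^{1-\beta}(2s)^\beta=2\Delta s^\beta.$$
One of them has potential at least $dh/(8\Delta s^\beta)=n^\varepsilon\Psi(z)$. □

**Theorem 1** *In time polynomial in the input size and $\log(1/\eta)$, one can find a set $S$ with $1\le|S|\le4m$ and a number $\theta$ such that, with probability at least $1-\eta$,*
$$f(S)\ge\theta|S|,\qquad\theta\ge\nu/(1024\,n^{1/4+\varepsilon}).$$

*Proof* Profits lie in $[0,n^2c_*]$. By Hoeffding's inequality and a union bound over all $2^n$ sets, polynomially many samples give $|F(S,S)-f(S)|\le c_*/(10^4n)$ for all $S$, with probability at least $1-\eta$.

Run Algorithm 1 for all $t\le\min\{2m,n\}$ and all $\lambda=2^jc_*$ in $[c_*/(256n),n^2c_*]$. Each run processes $n^{O(1/\varepsilon)}$ vectors. Keep the output maximizing $F(S,S)/|S|$, and let $\theta$ be half this ratio.

A set attaining $\nu$ has sample density at least $\nu/2$. So Lemma 1 applies for some $\lambda\ge\nu/(128n^{1/4+\varepsilon})$, which gives the bound on $\theta$. The sampling error is smaller than $\theta$, so $f(S)\ge\theta|S|$. □

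## 4 Adaptive profit maximization problem

### 4.1 Preliminaries

**Definition 2** In round $i$, a *policy* chooses a seed $x_i$ using its earlier observations and, possibly, private randomness. Under *full-adoption feedback*, it then observes the state of every edge whose tail lies in $A_i=R(\{x_1,\dots,x_i\})$. We write $A_0=\emptyset$ and $D_i=A_i\setminus A_{i-1}$. The history after round $i$ is $\mathcal F_i$, and the final active set of a policy $\pi$ is $A^\pi$. Seeding an active node is allowed and wastes a round.

**Definition 3** (APMP [10]) Given $G$, $c$ and $k\le n$, maximize $f_{avg}(\pi)=\mathbb E\,c[A^\pi]$ over policies that use at most $k$ seeds in every execution. The maximum is $\mathrm{OPT}_k=\mathrm{OPT}_k(G)$.

Some deterministic policy is optimal. Let $R_A(S)$ be the set reachable from $S\setminus A$ in $G-A$, and let $r_A(S)$ be its expected indicator. No live edge goes from an active node to an inactive one. Together with the independence of the edges, this gives three facts.

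- **(F1)** Given $\mathcal F_i$, edges with tails outside $A_i$ keep their original distribution, and $D_{i+1}=R_{A_i}(x_{i+1})$.
- **(F2)** The set $R_A(S)$ shrinks as $A$ grows. A policy for $G-A$ can be executed in $G$ by ignoring $A$, and it then activates at least the same nodes. In particular, $\mathrm{OPT}_j(G-A)$ is nonincreasing in $A$.
- **(F3)** Suppose that one policy ends with active set $A$, and another policy $\pi$ runs in the same realization. Given the observations of the first, $\pi$ acts as a randomized policy on $G-A$ with final set $A^\pi\setminus A$.

### 4.2 Node weights and budgets

Let $w$ be nonnegative node weights, extended linearly to sets and vectors. By (F1)–(F3), if $\pi$ uses $j$ seeds and $A$ is the final set of any policy, then
$$\mathbb E\,w(A^\pi)\le\mathbb E\,w(A)+j\,\mathbb E\max_yw(r_A(y)). \tag{6}$$
The next two lemmas are known. We include their proofs in the weighted form that we need.

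**Lemma 2** ([11]) *Suppose that each of $j$ rounds maximizes $w(r_A(y))$, for the current active set $A$, up to expected error $\delta$. This greedy policy has expected weight at least $(1-1/e)\mathbb E\,w(A^\pi)-j\delta$, for every policy $\pi$ with $j$ seeds.*

*Proof* By (6), a round replaces the remaining gap $g$ to $\mathbb E\,w(A^\pi)$ by at most $(1-1/j)g+\delta$. □

Put $\ell=\lceil\log_2n\rceil+4$.

**Lemma 3** ([2]) *Every policy $\pi$ with $j$ seeds satisfies $\mathbb E\,w(A^\pi)\le\ell\max_{|T|\le j}w(r(T))$.*

*Proof* Call the maximum $M$, and assume $M>0$. While some $y$ has $w(r_A(y))>2M/j$, seed a batch obtained by $j$ greedy steps for $w(r_A(\cdot))$. A batch gains at most $M$ in expectation. After it, the expected value of $w(r_A(y))$ is at most $M/j$ for each $y$.

These values never increase. By Markov's inequality, a given $y$ remains above $2M/j$ after $i$ batches with probability at most $2^{-i}$. The expected number of batches is therefore at most $\sum_{i\ge0}\min\{1,n2^{-i}\}\le\ell-2$. Now apply (6). □

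**Lemma 4** *For $K\ge k\ge2$, a policy with $K$ seeds can be converted efficiently into one with $k$ seeds that keeps at least a $k(k-1)/(K(K-1))$ fraction of its expected profit.*

*Proof* Choose a uniformly random set $J$ of $k$ rounds, and simulate the policy. In a round of $J$, actually seed $x_i$, and give the simulation the true states of the edges whose tails it newly activates. These states are observed, because the simulated $D_i$ lies in the true $R(x_i)$. In every other round, draw the required states privately.

The simulation consults each edge at most once. Its run thus has the original distribution, whatever $J$ is. The true active set contains $D_i$ for all $i\in J$. Each simulated pair involves at most two rounds, so it is earned with at least the stated probability. □

## 5 Upper bound and lower bound

From now on $k\ge2$, and $m$ is the least power of two with $m\ge k$. The results of this section also apply, with the same $n$, $m$ and $\ell$, to every network $G-A$ that contains a profitable pair.

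For $B\subseteq V$, put
$$g_B(T)=c[B]+c(B,r_B(T)).$$
If $B$ is active and $T$ is seeded next, this is the expected profit of the pairs with an endpoint in $B$.

**Definition 4** The *star density* is
$$\sigma=\max\frac{\mathbb E\,g_B(T_B)}{\mathbb E(1+|T_B|)},\qquad B=R(x),$$
where the maximum is over nodes $x$ and rules $B\mapsto T_B$ with $|T_B|\le m$.

We have $c_*/2\le\sigma\le n^2c_*$. For every $x$, the definition gives
$$\mathbb E\max_{|T|\le m}\big(g_{R(x)}(T)-\sigma|T|\big)\le\sigma. \tag{7}$$

### 5.1 Upper bound

We begin with a standard discrete form of Khas'minskii's lemma [14].

**Lemma 5** *Let $X_1,\dots,X_m\in[0,b]$ be adapted to $(\mathcal F_i)$, where $b>0$. Suppose that $\mathbb E[\sum_{i>s}X_i\mid\mathcal F_s]\le b$ for all $s\ge0$. Then $\Pr[\sum_iX_i\ge3bj]\le2^{-j}$ for all integers $j\ge0$.*

*Proof* Cut the sequence into segments, closing a segment when its sum reaches $2b$. Every segment has sum below $3b$, so a total of $3bj$ requires $j$ closed segments. The hypothesis also holds at stopping times. By Markov's inequality, each new segment closes with conditional probability at most $1/2$. □

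Fix a deterministic optimal policy with $m$ rounds, and define
$$q_i(T)=c(D_i,r_{A_i}(T)),\qquad\xi_i=\max_{|T|\le m}\big(q_i(T)-\sigma|T|\big).$$
The function $q_i$ is determined by $\mathcal F_i$. It is monotone and submodular, with $q_i(\emptyset)=0$. The star density controls a single $q_i$ even when $T$ is chosen after $q_i$ is seen.

**Lemma 6** *For every $i$, $\mathbb E\,\xi_i\le\sigma$.*

*Proof* Condition on $\mathcal F_{i-1}$, and put $A=A_{i-1}$ and $x=x_i$. In an independent realization of $G$, let $D=R_A(x)$ and $B=R(x)\supseteq D$. Then $D$ has the conditional distribution of $D_i$. Let $T=T(D)$ attain the maximum in $\xi_i$ when $D_i=D$.

Conditioning on $D$ constrains only edges with tails in $D$. Hence
$$c(D,r_{A\cup D}(T))=\mathbb E\big[c(D,R_{A\cup D}(T))\mid D\big].$$
The set $R_{A\cup D}(T)$ is disjoint from $D$ and contained in $B\cup R_B(T)$, so
$$c(D,R_{A\cup D}(T))\le c[B]+c(B,R_B(T)).$$
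The edges with tails in $B$ determine $D$ and $T$. Given these edges, the right side has mean $g_B(T)$. Thus $\mathbb E[\xi_i\mid\mathcal F_{i-1}]\le\mathbb E[g_B(T)-\sigma|T|]\le\sigma$, by (7). □

The static density controls many rounds when $T$ is chosen in advance. For an interval of rounds $I=\{s+1,\dots,s+|I|\}$, put
$$q_I(T)=\mathbb E\Big[\sum_{i\in I}q_i(T)\ \Big|\ \mathcal F_s\Big].$$

**Lemma 7** *If $|T|\le|I|$, then $q_I(T)\le4\ell\nu|I|$.*

*Proof* We have $q_i(T)\le c(D_i,r(T))$. Given $\mathcal F_s$, the rounds of $I$ form a policy on $G-A_s$, which can be executed in $G$. Apply Lemma 3 with $w(u)=c(\{u\},r(T))$. It gives a set $S$ with $|S|\le|I|$ and $q_I(T)\le\ell\,c(r(S),r(T))$.

By Harris's inequality [12], increasing events of independent edges are positively correlated. Applied to the events $u\in R(S)$ and $v\in R(T)$, it gives
$$c(r(S),r(T))\le\mathbb E\,c(R(S),R(T))\le2f(S\cup T)\le4\nu|I|.\qquad\square$$

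**Theorem 2** *We have $\mathrm{OPT}_k\le\mathrm{OPT}_m\le24\,\ell^5m(\nu+\sigma)$.*

*Proof* Put $\Lambda=4\ell\nu+\sigma$. Call an interval *dyadic* if it arises from $\{1,\dots,m\}$ by zero or more halvings. Each round lies in at most $\ell$ dyadic intervals. Each suffix $\{s+1,\dots,m\}$ is a disjoint union of at most $\ell$ of them.

For each dyadic $I$, let $T_I$ be the result of $|I|$ greedy steps for $q_I$. This set is determined before $I$ begins. It is used only in the analysis and is never seeded. By Lemma 7,
$$q_I(T_I)\le\Lambda|I|,\qquad q_I(y\mid T_I)\le\Lambda\quad(y\in V).$$
Let $T^i=\bigcup_{I\ni i}T_I$. Subadditivity gives
$$\mathbb E\sum_iq_i(T^i)\le\sum_I\mathbb E\,q_I(T_I)\le\ell\Lambda m. \tag{8}$$

Define
$$X_i(y)=\min\{\sigma,\ q_i(y\mid T^i)\},\qquad X=\max_y\sum_{i=1}^mX_i(y).$$
For $i\in I$, submodularity gives $X_i(y)\le q_i(y\mid T_I)$. So $\sum_{i\in I}X_i(y)$ has conditional mean at most $\Lambda$ when $I$ begins. Decomposing suffixes into dyadic intervals, we see that Lemma 5 applies with $b=\ell\Lambda$. A union bound over $y$ yields
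$$\mathbb E X\le3\ell\Lambda\sum_{j\ge0}\min\{1,n2^{-j}\}\le3\ell^2\Lambda. \tag{9}$$

Now take any $T$ with $|T|\le m$, and let $T'=\{y\in T:q_i(y\mid T^i)>\sigma\}$. Then
$$q_i(T')\le\xi_i+\sigma|T'|,\qquad q_i(T\setminus T')\le q_i(T^i)+\sum_{y\in T\setminus T'}q_i(y\mid T^i).$$
Adding these, we obtain in every execution, simultaneously for all such $T$,
$$q_i(T)\le q_i(T^i)+\xi_i+\sum_{y\in T}X_i(y). \tag{10}$$

Write $D_I=\bigcup_{i\in I}D_i$. Two distinct rounds lie in opposite halves of exactly one dyadic interval. Hence
$$c[A_m]=\sum_ic[D_i]+\sum_{(I,I')}c(D_I,D_{I'}),$$
where $I$ and $I'$ range over the first and second halves of dyadic intervals. By (F1) and (F2), $\mathbb E\,c[D_i]\le\nu$.

Let $s$ be the last round of $I$. Given $\mathcal F_s$, the rounds of $I'$ form a policy on $G-A_s$. Apply Lemma 3 in that network with weights $w(v)=c(D_I,\{v\})$. Since $r_{A_s}(T)\le r_{A_i}(T)$ for $i\in I$, inequality (10) gives
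$$\mathbb E[c(D_I,D_{I'})\mid\mathcal F_s]\le\ell\max_{|T|\le|I|}\sum_{i\in I}q_i(T)\le\ell\sum_{i\in I}\big(q_i(T^i)+\xi_i+X\big).$$
Take expectations and sum over $(I,I')$. By (8), (9) and Lemma 6,
$$\mathrm{OPT}_m\le m\nu+\ell^2m(\ell\Lambda+\sigma+3\ell^2\Lambda)\le6\ell^4\Lambda m\le24\ell^5m(\nu+\sigma).\qquad\square$$

### 5.2 Lower bound

We next show what profit per seed can be attained efficiently.

**Definition 5** A *block of rate $\theta$* is a policy that always uses between $1$ and $4m$ rounds, and whose expected profit is at least $\theta$ times its expected number of rounds.

**Lemma 8** *In time polynomial in the input size and $\log(1/\eta)$, one can find a polynomial-time block and a number $\theta$ such that, with probability at least $1-\eta$, the block has rate $\theta\ge\sigma/8$.*

*Proof* Let $\delta=c_*/64$. For each node $x$ and each $\theta=2^jc_*$ in $[c_*/16,n^2c_*]$, consider the following policy. Seed $x$ and observe $B=R(x)$. Sample realizations of $G-B$ to obtain a monotone submodular estimate $\hat g_B$ with
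$$\mathbb E\max_T|\hat g_B(T)-g_B(T)|\le\delta.$$
As in Theorem 1, polynomially many samples suffice. Run $m$ greedy steps for $\hat g_B$. Seed the prefix $T$, possibly empty, that maximizes $\hat g_B(T)-\theta|T|$.

Let $v(x,\theta)=\mathbb E[g_B(T)-\theta(1+|T|)]$. If $v(x,\theta)\ge0$, this policy is a block of rate $\theta$.

Take $x$ and $T_B$ attaining $\sigma$, and take the value $\theta\in(\sigma/8,\sigma/4]$. Comparison with the greedy prefix of length $|T_B|$ gives
$$v(x,\theta)\ge\mathbb E\big[\tfrac12g_B(T_B)-\theta(1+|T_B|)\big]-2\delta\ge\theta-2\delta\ge2\delta.$$
Estimate all values $v(x,\theta)$ within $\delta$ by simulation. Among the pairs whose estimate is at least $\delta$, return one with the largest $\theta$. □

**Theorem 3** *There is $\rho=O(\ell^5n^{1/4+\varepsilon})$, with $\rho\ge1$, for which the following holds. In time polynomial in the input size and $\log(1/\eta)$, one can find a polynomial-time block that has rate $\mathrm{OPT}_m/(\rho m)$ with probability at least $1-\eta$.*

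*Proof* Apply Theorem 1 and Lemma 8, each with failure probability $\eta/2$, and keep the block with the larger $\theta$. If neither returns a block, use any single seed. When both succeed, the rate is $\Omega((\nu+\sigma)/n^{1/4+\varepsilon})$. Theorem 2 completes the proof. □

## 6 Algorithm

We construct two kinds of policies and keep the best one. Let $\mathrm{Res}_j(B)$ be the largest value of $\mathbb E\,c(B,A^\pi)$ over policies with $j$ seeds on $G-B$. The *greedy response to $B$* is the policy of Lemma 2 on $G-B$ with the fixed weights $w(v)=c(B,\{v\})$. In Lemma 2 we use
$$\delta=c_*\min\Big\{\frac{\varepsilon}{2k^2},\ \frac1{4m(1+\rho)}\Big\}.$$
Note that $\mathrm{OPT}_k\ge c_*$, because $k\ge2$.

### 6.1 Star policy

For $x\in V$, the policy $\pi_x$ seeds $x$ and then makes $k-1$ rounds of greedy response to $R(x)$.

**Lemma 9** *Some node $x$ satisfies $f_{avg}(\pi_x)\ge(1-1/e-\varepsilon/2)\,\mathrm{OPT}_k/k$.*

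*Proof* For a deterministic optimal policy with $k$ rounds,
$$c[A_k]=\sum_{i=1}^k\big(c[D_i]+c(D_i,A_k\setminus A_i)\big).$$
Choose $i$ and a history of the first $i-1$ rounds for which the $i$th term has conditional mean at least $\mathrm{OPT}_k/k$. The remaining rounds form a policy on $G-A_{i-1}$ with a fixed first seed $x$.

Execute this policy in a fresh realization of $G$. Let $B=R(x)$, and let $A'$ be the true final active set. Since $D_i\subseteq B$, the $i$th term is at most $c[B]+c(B,A'\setminus B)$. Hence
$$\mathbb E\big[c[B]+\mathrm{Res}_{k-1}(B)\big]\ge\mathrm{OPT}_k/k.$$
Apply Lemma 2, and use $k\delta\le\varepsilon\,\mathrm{OPT}_k/(2k)$. □

### 6.2 Block policy

**Algorithm 2** Block policy $\pi_{\rm bl}$. Let $A$ denote the current active set.

1. While fewer than $m$ rounds have been used and $G-A$ contains a profitable pair, compute a block for $G-A$ by Theorem 3 with $\eta=1/(8m)$, and run it.
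2. Make $m$ rounds of greedy response to the set activated in step 1.

These steps use at most $6m<12k$ rounds. The policy $\pi_{\rm bl}$ executes them through the conversion of Lemma 4 with $K=6m$, so it uses at most $k$ real seeds.

**Lemma 10** *We have $f_{avg}(\pi_{\rm bl})\ge\mathrm{OPT}_k/(1152(1+\rho))$.*

*Proof* Consider the policy before conversion, and write $Z(A)=\mathrm{OPT}_m(G-A)$. Let block $j$ start from the active set $A^{(j)}$ and use $s_j$ rounds, with $s_j=0$ if it is not run. Let $A$ be the active set after step 1.

The computation of a block fails with probability at most $\eta$, and always $s_jZ(A^{(j)})\le4m\,\mathrm{OPT}_m$. So the expected profit among the nodes first activated by block $j$ is at least
$$\frac{\mathbb E[s_jZ(A^{(j)})]}{\rho m}-\frac{4\eta\,\mathrm{OPT}_m}{\rho}.$$
Step 1 ends with $\sum_js_j\ge m$ or with $Z(A)=0$. In both cases, (F2) gives $\sum_js_jZ(A^{(j)})\ge mZ(A)$. There are at most $m$ blocks, so
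$$\rho\,\mathbb E\,c[A]\ge\mathbb E Z(A)-\mathrm{OPT}_m/2. \tag{11}$$

Run an optimal policy with $m$ seeds in the same realization. Each pair that it activates has two, one or no endpoints in $A$. By (F3),
$$\mathrm{OPT}_m\le\mathbb E\,c[A]+\mathbb E\,\mathrm{Res}_m(A)+\mathbb E Z(A).$$
With (11), this gives $\mathrm{OPT}_m/2\le(1+\rho)\mathbb E\,c[A]+\mathbb E\,\mathrm{Res}_m(A)$. By Lemma 2, the two steps earn at least
$$\mathbb E\,c[A]+(1-1/e)\,\mathbb E\,\mathrm{Res}_m(A)-m\delta\ge\frac{\mathrm{OPT}_m}{4(1+\rho)}.$$
Lemma 4 keeps a fraction of at least $k(k-1)/(12k)^2\ge1/288$. □

### 6.3 Approximation ratio

The final policy $\hat\pi$ estimates the values of $\pi_{\rm bl}$ and of all $\pi_x$ by simulation. It then executes the candidate with the largest estimate.

**Theorem 4** *For every fixed $0<\varepsilon\le1/4$ there is $\kappa_\varepsilon>0$ such that, on every instance of APMP with $k\ge2$, the randomized policy $\hat\pi$ runs in polynomial time, uses at most $k$ seeds, and satisfies*
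$$f_{avg}(\hat\pi)\ge\max\Big\{\frac{1-1/e-\varepsilon}{k},\ \frac{\kappa_\varepsilon}{n^{1/4+\varepsilon}}\Big\}\,\mathrm{OPT}_k .$$

*Proof* Construct the blocks with $\varepsilon/2$ in place of $\varepsilon$, so that $\rho=O_\varepsilon(n^{1/4+\varepsilon})$. A round of greedy response estimates at most $n$ expectations of variables in $[0,n^2c_*]$, to accuracy $c_*/\mathrm{poly}(n)$. By Hoeffding's inequality this takes polynomial time. Together with Theorem 3, this shows that every candidate can be executed, and hence simulated, in polynomial time.

If $x$ belongs to a most profitable pair, then $c[B]+\mathrm{Res}_{k-1}(B)\ge c_*$ for every outcome $B=R(x)$. Thus the best candidate has value at least $c_*/2$. Polynomially many simulations therefore ensure that the selected candidate has expected value at least $1-\varepsilon/2$ times the best. Lemmas 9 and 10 give the two bounds. □

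**Remark 1** The three policies of [10] can be added to the candidates. Then $\hat\pi$ also earns at least $1-\varepsilon$ times the value of the sandwich policy, and so retains the first term of (1) up to estimation error.

**Remark 2** If all propagation probabilities are zero and $c$ is an adjacency matrix, APMP is D$k$S. An exponent below $1/4$ in Theorem 4 would therefore improve on [3]. The Strongish Planted Clique Hypothesis asserts that, for some $\gamma\in(0,1/2)$, no $n^{o(\log n)}$-time algorithm detects a clique of size $\lceil n^\gamma\rceil$ planted in $G(n,1/2)$. Under this hypothesis, taken for randomized algorithms, D$k$S has no polynomial-time $o(k)$-approximation [16, Theorem 2]. Among ratios depending only on $k$, the order $1/k$ is then optimal.

## 7 Examples

### 7.1 Adaptivity gap

The following instances show that $\sigma$ cannot be omitted from Theorem 2.

**Theorem 5** *There are arbitrarily large instances with $\mathrm{OPT}_2=\Omega(n^{1/4})$ and $f(S)\le|S|^2/4$ for all $S$. In particular, their adaptivity gap $\mathrm{OPT}_2/\max_{|S|\le2}f(S)$ is $\Omega(n^{1/4})$.*

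*Proof* Let $d$ be a multiple of $8$, and put $N=d^2$. A gadget has a root in layer $0$ and $N$ nodes in each of the layers $1,\dots,d$. Every edge from one layer to the next has probability $1/N$. Counting paths shows that any node reaches at most one last-layer node in expectation.

Let $Y_i$ count the nodes of layer $i$ reached from the root. Given $Y_i$, the variable $Y_{i+1}$ is binomial, with mean between $Y_i-Y_i^2/(2N)$ and $Y_i$. Hence $\mathbb E Y_i\le1$, $\mathbb E Y_i^2\le i+1$, and
$$\mathbb E Y_d\ge1-\frac{d(d+1)}{4N}\ge\frac12.$$
Let $p_j$ be the probability that a node reaches the layer $j$ steps ahead. Harris's inequality gives
$$p_{j+1}\le1-(1-p_j/N)^N\le p_j-p_j^2/4.$$
So $1/p_{j+1}\ge1/p_j+1/4$, and $\Pr[Y_d>0]\le4/d$.

Take $d/8$ gadgets and a node $x$ with probability-one edges to all roots. Give each last-layer node a private partner, with profit $1$ on that pair and no other profits. For each gadget, add a node with probability-one edges to all its partners. Then $n=\Theta(d^4)$.

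An adaptive policy seeds $x$ and then activates the partners of the gadget with the largest $Y_d$. For any one gadget, all the others have $Y_d=0$ with probability at least $1/2$, independently of it. The expected profit is thus at least $(d/8)/4$.

Now fix a seed set with $a$ seeds among $x$ and the gadgets, and $b$ other seeds. Each of the latter activates partners of only one gadget. Each of the former reaches at most one last-layer node of that gadget in expectation. Therefore $f(S)\le ab\le|S|^2/4$. □

### 7.2 Comparison with the sandwich policy

In [10], the bound $U$ gives each active node $v$ the weight $\frac12\sum_uc(u,v)$. The bound $L$ counts a pair only if a single seed reaches both of its nodes.

**Theorem 6** *For every integer $M\ge2$ there is an instance with $n=3M+11$ and $k=2$ on which the sandwich policy, with exact marginal values, earns $4/M$, while $\mathrm{OPT}_2\ge2$ and $L_{avg}(\pi_L^*)\ge1-1/e$.*

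*Proof* The network has three parts, and all unlisted profits are zero.

- There is a node $x$, and there are nodes $y_j,w_j,u_j$ for $1\le j\le M$. The edges $(x,w_j)$ and $(y_j,w_j)$ have probability $1$, and $(w_j,u_j)$ has probability $1/M$. We set $c(y_j,u_j)=1$.
- There are two separate edges of probability $1$, each with profit $2/M$ between its endpoints.
- There are two isolated nodes $z_1,z_2$. Each has two private isolated partners, with profit $2$ per partner.

The greedy policy for $U$ chooses $z_1,z_2$ and earns nothing. For both $f$ and $L$, each $y_j$ has marginal value $1/M$. Their greedy policies thus choose the tails of the two separate edges and earn $4/M$. Seeding $z_1$ and a partner earns $2$.

Finally, seed $x$. With probability at least $1-1/e$, some $u_j$ becomes active. The seed $y_j$ then reaches both $y_j$ and $u_j$, so $L\ge1$. □

The second term of (1) would promise a profit of at least $(1-1/e)^2$ on these instances, which fails for large $M$. The cause is that $L$ is not adaptive submodular, contrary to [10, Theorem 6]. Observing that $(w_j,u_j)$ is live raises the marginal value of $y_j$ from $1/M$ to $1$.

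## 8 Conclusion

For independent cascades with full-adoption feedback and $k\ge2$, adaptive profit maximization has a randomized polynomial-time $O(\min\{k,n^{1/4+\varepsilon}\})$-approximation for every fixed $\varepsilon>0$. Although the adaptivity gap can be polynomial, fixed seed sets and responses to single cascades together bound the optimal profit per seed within a factor $O(\log^5n)$. The results are theoretical, and the block policy takes time $n^{O(1/\varepsilon)}$. It remains open whether the polylogarithmic factor in Theorem 2 can be made constant, and whether the exponent in Theorem 5 is tight.
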